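# A Short Proof of the Information Capacity of Networks of Generalized Artificial Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohring used the replica method to calculate the information capacity of attractor networks whose neurons carry many internal bits. We give a short rigorous proof of his formula. It covers the actual, discrete patterns, every bias, every margin including zero, and all neurons simultaneously. Both the upper and the lower bound come from one identity, obtained by multiplying out a product of two differences. No replicas, Gaussian comparison inequality or universality theorem are needed. The proof also covers neurons with interacting bits, where it corrects the published formula.

## 1 Introduction

A McCulloch–Pitts neuron has one bit of internal state. Networks of such neurons can store two bits per weight, a number which goes back to Cover's count of linearly separable dichotomies [5]. Gardner [7] introduced the weight space method and used it to treat biased patterns and positive margins. Kohring [9] then gave each neuron $Q$ bits, visible to its neighbours only through an arbitrary function. He found that the capacity per weight depends on neither $Q$ nor that function.

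The last two calculations use replicas and are not proofs, while counting does not give the answer for biased patterns. Shcherbina and Tirozzi [17] proved Gardner's unbiased formula by a cavity analysis of the free energy. The simplest route we know to the biased formula has two stages. The first solves a Gaussian model. Stojnic [18] does this with Gordon's comparison inequality [8], leaving the passage to discrete patterns unproved, and Candès and Sur [4] do it with conic integral geometry. The second stage shows that the distribution of the inputs is irrelevant, and this is the long part. Oymak and Tropp [16] need some forty pages for their universality theorems. Montanari, Ruan, Saeed and Sohn [15] prove universality of the maximal margin for perceptrons without a threshold. Above capacity their theorem says that the margin tends to zero, which does not yet exclude storage.

We replace both stages by a direct argument on the given patterns. Its central identity resembles Gordon's decoupling of a bilinear form, with cavity fields in place of his independent Gaussian vectors. We know of no earlier source for it in this form. The supporting ideas are borrowed:

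- Cavity fields for the perceptron go back to Mézard [14]; see [1] for recent rigorous use of such fields.
- Deleting a row or a column from a strongly convex problem is the technique of El Karoui [6].
- The squared violation as an objective, and the exclusion of sparse dual vectors, appear in [15]. See also the passage from approximate to exact solutions in [10].
- Lemma 3(b) is a version of Mendelson's small-ball bound [13].

Section 2 describes the model and states the theorem, and Section 3 explains the idea in the unbiased case. Section 4 discusses the admissible characteristic functions and Section 5 the interacting variables. A summary follows. The complete proof is in the appendix.

## 2 Generalized Artificial Neurons

Neuron $i$ of a network of $N$ generalized artificial neurons has bits $\sigma_i^1,\dots,\sigma_i^Q\in\{0,1\}$. The other neurons see only the value $\phi_i=f(\sigma_i^1,\dots,\sigma_i^Q)$ of a real characteristic function. Each bit has its own weights and threshold, and is updated by

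$$\sigma_i^a\leftarrow H\Big(\sum_{j\ne i}W_{ij}^a\phi_j-\vartheta_i^a\Big),$$

where $H$ is the Heaviside function. We call the sum the *field* of the bit. It has $n=N-1$ inputs. In the *interacting* model the field also contains $\sum_{a'\ne a}L_i^{aa'}\sigma_i^{a'}$, and $n=N+Q-2$.

### 2.1 Attractor Networks

Draw $P$ patterns whose bits $\sigma_i^{a\mu}$ are independent and equal to $0$ with probability $\rho\in(0,1)$. A bit is *stored with margin* $\kappa\ge0$ if it has weights, not all zero, and a threshold such that

$$(2\sigma_i^{a\mu}-1)\,(\text{field in pattern }\mu-\vartheta_i^a)>\kappa\,\mathrm{sd}(\text{field}),\qquad \mu=1,\dots,P. \tag{1}$$

Here sd is the standard deviation over a random pattern with the weights held fixed. If every bit is stored, the patterns are fixed points of the network.

For fixed $Q$, the function $f$ may be any nonconstant function. More generally, we allow $Q=O(N)$ and let $f$ depend on $N$, provided that

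$$\mathrm{sd}(f)>0\quad\text{and each moment of }\ \frac{f-\mathbb Ef}{\mathrm{sd}(f)}\ \text{ is bounded in }N. \tag{2}$$

With $Z$ standard normal and $t_+=\max(t,0)$, put

$$G(v)=\rho\,\mathbb E(\kappa-v+Z)_+^2+(1-\rho)\,\mathbb E(\kappa+v+Z)_+^2,\qquad \Gamma(\kappa)=\min_vG(v).$$

**Theorem.** *In either model, let $N\to\infty$ and $P/n\to\alpha\in(0,\infty)$.*

*(i) If $\alpha\Gamma(\kappa)<1$, then with probability tending to one all $NQ$ bits are stored with margin $\kappa$. If $|\mathbb Ef|/\mathrm{sd}(f)$ is bounded away from zero, all thresholds can be taken to be zero.*

*(ii) If $\alpha\Gamma(\kappa)>1$, then with probability tending to one a given bit cannot be stored with margin $\kappa$, even if equality is allowed in (1).*

The network has $NQn$ weights. The patterns contain $NQP\,S(\rho)$ bits of information, where $S(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$. The capacity per weight is therefore $S(\rho)/\Gamma(\kappa)$, which is largest at $\kappa=0$.

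To evaluate it there, note that the convex function $G$ is minimal where $\rho\,\mathbb E(Z-v)_+=(1-\rho)\,\mathbb E(Z+v)_+$. Since $\mathbb E(Z+v)_+=v+\mathbb E(Z-v)_+$, this reads

$$(2\rho-1)\Big[\frac{e^{-v^2/2}}{\sqrt{2\pi}}-\frac v2\,\mathrm{erfc}(v/\sqrt2)\Big]=(1-\rho)v. \tag{3}$$

Now substitute $\mathbb E(t+Z)_+^2=\Pr(Z<t)+t\,\mathbb E(t+Z)_+$ into $G$. The terms with the factor $v$ cancel, and we obtain

$$\mathcal E=\frac{S(\rho)}{\Gamma(0)}=\frac{-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)}{1-\rho+\frac12(2\rho-1)\,\mathrm{erfc}(v/\sqrt2)}. \tag{4}$$

These are Eqs. (5) and (4) of [9]. For $\rho=1/2$ they give $v=0$ and two bits per weight.

## 3 A Simple Example

This section introduces the method; the proofs are in the appendix. Fix one bit, and let $A$ be the $P\times n$ matrix of its inputs, centred, scaled to variance $1/n$, and multiplied by the desired signs. Write $A_\mu$ for a row and $A^j$ for a column. Let $\mathbb E_\mu$ and $\mathbb E^j$ denote the averages over that row and that column, everything else being held fixed.

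For random vectors $w\in\mathbb R^n$ and $u\in\mathbb R^P$, which may depend on $A$, define the *cavity fields*

$$h(w)_\mu=A_\mu\cdot\mathbb E_\mu w,\qquad g(u)_j=A^j\cdot\mathbb E^ju .$$

We write $|\cdot|$ for the Euclidean norm, and for random vectors of either length we put

$$\langle V,V'\rangle=\tfrac1n\,\mathbb E\,V\cdot V',\qquad \|V\|^2=\langle V,V\rangle .$$

If $u$ and $w$ depend only mildly on each row and column, then

$$\langle u,Aw\rangle=\langle u,h(w)\rangle+\langle g(u),w\rangle+o(1). \tag{5}$$

Moreover $\|g(u)\|\approx\|u\|$, and the entries of $h(w)$ are nearly normal with variance $|w|^2/n$.

Take $\rho=1/2$, $\kappa=0$ and no threshold. If $Aw\ge0$, apply (5) to $u=(-h(w))_+$. It gives $\|u\|^2\lesssim\|u\|\|w\|$. Since $\|u\|^2\approx\frac\alpha2\|w\|^2$, a solution requires $\alpha\le2$.

Conversely, an obstruction to storage is a nonzero $u\ge0$ with $A^Tu=0$. Apply (5) to $w=g(u)$. It gives $\|u\|^2\approx-\langle u,h(w)\rangle\lesssim\sqrt{\alpha/2}\,\|u\|^2$, so an obstruction requires $\alpha\ge2$.

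The appendix carries out these two computations for general $\rho$ and $\kappa$. A small quadratic penalty supplies the mild dependence.

## 4 Characteristic Functions

For bounded $Q$, every internal state has probability bounded below. Any nonconstant $f$ is then uniformly bounded after standardization, and (2) holds. For growing $Q$, condition (2) holds for all nonzero linear functions, by inequality (B) of the appendix. It also holds for uniformly bounded functions whose variance is bounded below, such as parity.

The conditions given in [9] are $|\mathbb Ef|\ll\sqrt N$, $\mathbb Ef^2\ll N$ and $\mathrm{sd}(f)\ne0$. For a fixed $f$ they are equivalent to (2), but for growing $Q$ they are insufficient. The indicator of a single internal state with $Q=N$ satisfies them. Yet with probability tending to one it vanishes on every neuron in every pattern, and the non-interacting network stores nothing.

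## 5 Neurons with Interacting Variables

Let $Q/N\to\lambda$. By the theorem, the interacting network stores $(1+\lambda)N/\Gamma(0)$ patterns to leading order, and its capacity per weight is again (4). Equation (14) of [9] instead multiplies (4) by

$$\frac{(1+\lambda\sqrt\nu)^2}{(1+\lambda)(1+\lambda\nu)},\qquad \nu=\frac{\rho(1-\rho)}{\mathrm{Var}f}.$$

The two answers agree for $\nu=1$ or $\lambda=0$. In other cases this factor cannot describe freely chosen weights, which absorb any rescaling of $f$. It arises in [9] from the separate constraints $\sum_j(W_{ij}^a)^2=N$ and $\sum_{a'}(L_i^{aa'})^2=Q$.

Even under those constraints the factor is not correct in general. Take $\rho=0.9$, and let $f$ be a multiple of the first bit with $\mathrm{Var}f=\lambda/R^2$. The standardized inputs are then bounded by 3. Put the whole internal weight $-\sqrt Q$ on one bit $a'$, and let the threshold cancel the mean of the external field.

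Apply the Proposition of the appendix to all external inputs but one, with $b_\mu=4+R\sigma_i^{a\mu}\sigma_i^{a'\mu}$. Place the unused norm on the remaining input, which changes each standardized field by at most 3. This stores the patterns whenever

$$\limsup\ (P/N)\,\mathbb E(4+R\sigma^a\sigma^{a'}+Z)_+^2<1,$$

and hence up to $P/N=(100-o(1))/R^2$ as $R\to\infty$, for every $\lambda>0$.

On the other hand, as $\lambda\to0$ with $R$ fixed, the critical ratio predicted in [9] tends to $1/[\Gamma(0)(1+0.09R^2)]$. Here (3) gives $v<1$, so $\Gamma(0)>0.2$ and the prediction is below $56/R^2$.

## 6 Summary and Discussion

We have proved the capacity formula (3)–(4), together with its extension to positive margins. The only property of a characteristic function that matters is that it supplies independent inputs with controlled moments. For this reason the internal structure of the neuron drops out of the answer.

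Apart from elementary probability and convexity, the proof uses two textbook inequalities, stated below. The normal distribution enters only through a one-dimensional central limit estimate. Unlike [17], we do not obtain the volume of the set of solutions. Nor do we address the conjecture of [9] on three-layer networks.

## Appendix A. Derivation of the Information Capacity

### A.1 Preliminaries

Write $X\prec t$ if $(\mathbb E|X|^p)^{1/p}\le C_pt$ for every $p\ge1$, uniformly in $n$ and in all indices. Such bounds can be added and multiplied, and they survive conditional expectation. The maximum of polynomially many variables $\prec t$ is $\prec n^{1/4}t$. An event is *overwhelmingly likely* if it fails with probability $O(n^{-k})$ for every $k$. By Markov's inequality, $X\prec t$ makes $|X|\le n^{1/8}t$ overwhelmingly likely.

We use two standard inequalities.

**(B)** *Burkholder's inequality* [3]. For martingale differences $d_k$ and $p\ge2$,
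$$\Big(\mathbb E\big|\textstyle\sum_k d_k\big|^p\Big)^{2/p}\le C_p\sum_k(\mathbb E|d_k|^p)^{2/p}.$$

**(S)** *Symmetrization and contraction* [2, Ch. 11; 11, Chs. 4 and 6]. For independent integrable random vectors $\zeta_k$, independent fair signs $\chi_k$ and a compact set $T$,
$$\mathbb E\max_{z\in T}\sum_k\big[\mathbb E(\zeta_k\cdot z)_+-(\zeta_k\cdot z)_+\big]\le2\,\mathbb E\max_{z\in T}\sum_k\chi_k\,\zeta_k\cdot z .$$

Fix a bit and let $y_\mu=2\sigma_i^{a\mu}-1$. Write its $j$-th input, divided by the standard deviation of that input, as $x_{\mu j}+m_j$, where $x_{\mu j}$ has mean zero. All the $x_{\mu j}$ and $y_\mu$ are independent. Put $A_{\mu j}=y_\mu x_{\mu j}/\sqrt n$ and $s(w)=|w|/\sqrt n$. After rescaling the weights, (1) becomes the entrywise inequality

$$Aw>\kappa s(w)\mathbf 1+\theta y, \tag{6}$$

and a zero threshold corresponds to $\theta=-m\cdot w/\sqrt n$.

It is overwhelmingly likely that the fraction of negative $y_\mu$ is within $n^{-1/4}$ of $\rho$. We condition on such a $y$; all estimates will be uniform in it. Then, uniformly in $s>0$ and $\theta$,

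$$\frac1n\sum_\mu\mathbb E(\kappa s+\theta y_\mu+sZ)_+^2=(\alpha+o(1))\,s^2G(\theta/s). \tag{7}$$

The entries of $A$ remain independent and centred, with variance $1/n$, and they are $\prec n^{-1/2}$. Call a row or a column a *line*. By (B), if $V$ is independent of a line and $|V|\prec t$, then the scalar product of $V$ with that line is $\prec t/\sqrt n$. We use this fact repeatedly.

Finally, fix a deterministic unit vector $e\ge0$ in $\mathbb R^n$ with entries $O(n^{-1/2})$, and let $\Pi$ be the projection onto $e^\perp$. This vector serves only to remove the thresholds.

### A.2 Three Lemmas

Call a random vector $V$ *stable* if its entries are $\prec1$ and $|V-\mathbb E_\Lambda V|\prec1$ for every line $\Lambda$, where $\mathbb E_\Lambda$ averages over that line. For the second condition it suffices that $|V-V'|\prec1$ for some $V'$ not depending on the line. Thus sums, positive parts and $\Pi$ preserve stability. We use $h$, $g$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ as defined in Section 3.

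**Lemma 1.** *Let $w\in\mathbb R^n$ and $u\in\mathbb R^P$ be stable.*

*(a) The vectors $h(w)$ and $g(u)$ are stable, and $\|g(u)\|=\|u\|+o(1)$.*

*(b) The identity (5) holds.*

*(c) If $\beta_\mu\prec1$ and $\beta_\mu-\mathbb E_\mu\beta_\mu\prec n^{-1/2}$, then, with $Z$ independent of everything else and uniformly in $\mu$,*
$$\mathbb E(\beta_\mu-h(w)_\mu)_+^2=\mathbb E(\beta_\mu+s(w)Z)_+^2+o(1).$$

*Proof.* (a) The entries of $h=h(w)$ are $\prec1$. Let $\Lambda$ be a line other than row $\mu$. Then $h_\mu-\mathbb E_\Lambda h_\mu$ equals $A_\mu\cdot\mathbb E_\mu(w-\mathbb E_\Lambda w)$, plus the term $A_{\mu j}\mathbb E_\mu\mathbb E^jw_j$ if $\Lambda$ is column $j$. Both terms are $\prec n^{-1/2}$. This accounts for all entries of $h-\mathbb E_\Lambda h$ except at most one, which is $\prec1$. So $h$ is stable, and by symmetry so is $g(u)$. Also $\mathbb Eg(u)_j^2=\|\mathbb E^ju\|^2=\|u\|^2+O(n^{-1/2})$.

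(b) Multiplying out,

$$\sum_{\mu,j}A_{\mu j}(u-\mathbb E^ju)_\mu(w-\mathbb E_\mu w)_j=u\cdot Aw-u\cdot h(w)-g(u)\cdot w+\sum_{\mu,j}A_{\mu j}(\mathbb E^ju_\mu)(\mathbb E_\mu w_j).$$

The last sum has mean zero, because neither bracket depends on $A_{\mu j}$. By Cauchy–Schwarz, the left side is in absolute value at most

$$\max_{\mu,j}|A_{\mu j}|\,\Big(\sum_j|u-\mathbb E^ju|^2\Big)^{1/2}\Big(\sum_\mu|w-\mathbb E_\mu w|^2\Big)^{1/2}\prec n^{3/4}.$$

Take expectations and divide by $n$.

(c) Replacing $\beta_\mu$ and $w$ by their $\mathbb E_\mu$-averages changes each side by $O(n^{-1/2})$. Condition on everything outside row $\mu$ and use Lindeberg's replacement argument [12]. The moving average of $t_+^2$ over a window of half-width $\tau$ is within $\tau^2$ of $t_+^2$, and its third derivative is at most $1/\tau$. Replace the entries of the row, one at a time, by normal variables of the same variance. By Taylor's formula the total expected error is $O(\tau^2+\tau^{-1}n^{-3/2}\sum_j\mathbb E|w_j|^3)$. This tends to zero for $\tau=n^{-1/6}$. ∎

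Stable vectors come from penalized problems. For fixed $\epsilon\in(0,1)$, let $z$ minimize

$$J(z)=\tfrac12|(b(z)-Aw)_+|^2+\tfrac\epsilon2|z-\xi|^2,$$

and put $u=(b(z)-Aw)_+$. We need two cases.

- **(I)** The variable $z=w$ ranges over $B=\{w:|w|\le\sqrt n,\ e\cdot w=0\}$. The vector $b$ is constant with bounded entries, and $\xi=0$.
- **(II)** The variable $z=(w,t)$ ranges over $\mathbb R^{n+1}$, and $b(z)=\kappa s(w)\mathbf 1+ty/\sqrt n$. The vector $\xi$ is independent of $A$ and has entries $\prec1$.

In both cases $(z,u)$ is the saddle point, over $u\ge0$, of

$$\Psi(z,u)=u\cdot(b(z)-Aw)-\tfrac12|u|^2+\tfrac\epsilon2|z-\xi|^2,$$

which is strongly convex in $z$ and strongly concave in $u$. Constants may depend on $\epsilon$, and we always let $n\to\infty$ first.

**Lemma 2.** *In both cases $w$ and $u$ are stable. Moreover $b_\mu(z)\prec1$ and $b_\mu(z)-\mathbb E_\Lambda b_\mu(z)\prec n^{-1/2}$ for every line $\Lambda$.*

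*Proof.* Let $\Delta$ be the matrix consisting of one line of $A$, with zeros elsewhere. Use primes for the problem with $A'=A-\Delta$, whose solution is independent of $\Delta$. Comparison with $z=0$ gives $|z'|,|u'|\prec\sqrt n$.

Put $d^2=|z-z'|^2+|u-u'|^2$. By the saddle point property and strong convexity and concavity, both $\Psi(z',u)-\Psi(z,u')$ and $\Psi'(z,u')-\Psi'(z',u)$ are at least $\epsilon d^2/2$. Adding them gives $\epsilon d^2\le u'\cdot\Delta(w-w')-(u-u')\cdot\Delta w'$, so

$$\epsilon d\le|\Delta^Tu'|+|\Delta w'|.$$

For row $\mu$, the right side is $|A_\mu|u'_\mu+|A_\mu\cdot w'|$. This is $\prec1$, since $u'_\mu=b_\mu(z')_+\prec1$.

For column $j$, it is $|A^j\cdot u'|+|A^j||w'_j|$, so we need $w'_j\prec1$. Recall that $z'$ minimizes $\Psi'(\cdot,u')$.

- In case (I), $w'$ is $\Pi A'^Tu'/\epsilon$ times a factor in $[0,1]$. The $j$-th entry of $A'^Tu'$ vanishes, so $|w'_j|\le e_j|u'||A'e|/\epsilon\prec1$.
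- In case (II), $w_j$ enters only through $(w_j-\xi_j)^2$ and a nonnegative multiple of $|w|$, so $|w'_j|\le|\xi_j|\prec1$.

Thus $d\prec1$ for every line. It follows that $u_\mu\le u'_\mu+d\prec1$ and $|w_j|\le|w'_j|+d\prec1$, which proves stability. The claims about $b_\mu$ hold because it is $O(n^{-1/2})$-Lipschitz in $z$. ∎

**Lemma 3.** *Let $M$ be of order $n$, and let $T$ be a compact subset of a Euclidean space.*

*(a) Let $\ell_1,\dots,\ell_M$ be independent, nonnegative, continuous random functions with $\ell_k(z)\prec1$ uniformly in $z\in T$. Then $F=\min_T\sum_k\ell_k$ satisfies $F-\mathbb EF\prec\sqrt n$.*

*(b) Let $\zeta_1,\dots,\zeta_M$ be independent random vectors with $\zeta_k\cdot z\prec1$ and $\mathbb E(\zeta_k\cdot z)_+\ge c>0$ uniformly on $T$. Put $\xi=M^{-1/2}\sum_k\chi_k\zeta_k$, with independent fair signs $\chi_k$. If $\mathbb E\max_T\xi\cdot z\le c\sqrt M/4$, then it is overwhelmingly likely that $\sum_k(\zeta_k\cdot z)_+\ge cM/4$ for all $z\in T$.*

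*Proof.* (a) Let $F_k$ be the minimum with $\ell_k$ omitted, attained at a point $z_k$ independent of $\ell_k$. Then $0\le F-F_k\le\ell_k(z_k)\prec1$. Reveal the functions one at a time. The $k$-th martingale difference of $F$ equals that of $F-F_k$, so it is $\prec1$. Apply (B).

(b) By (S), the minimum of the sum has mean at least $cM/2$. Apply (a). ∎

To find the constant $c$ we use Hölder's inequality in the form $\mathbb E|X|\ge(\mathbb EX^4)^{-1/2}$, valid when $\mathbb EX^2=1$.

### A.3 Below Capacity

**Proposition.** *Let $b\in\mathbb R^P$ be deterministic with bounded entries, and suppose that $\limsup\frac1n\sum_\mu\mathbb E(b_\mu+Z)_+^2<1$. Then it is overwhelmingly likely that $Aw\ge b$ for some $w\in B$.*

*Proof.* The hypothesis survives raising all entries of $b$ by a small $\delta>0$, so it suffices to solve $Aw\ge b-\delta\mathbf 1$. Let $\gamma^2<1$ be the upper limit in the hypothesis.

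*An approximate solution.* Take $(w,u)$ from case (I), and put $g=g(u)$ and $\bar g=\Pi g$. Both are stable. Since $\mathbb E^jg_j=0$,

$$\mathbb E(e\cdot g)^2=\sum_je_j\,\mathbb E\big[g_j\ e\cdot(g-\mathbb E^jg)\big]=O(\sqrt n).$$

Hence $\|\bar g\|=\|u\|+o(1)$.

Every $\tilde w\in B$ satisfies $\Psi(\tilde w,u)\ge\Psi(w,u)=J(w)\ge0$, and therefore $u\cdot A\tilde w\le u\cdot b+\epsilon n$. Scaling $\bar g$ into $B$ gives $u\cdot A\bar g\le s(\bar g)(u\cdot b+\epsilon n)$. Now use (5), then $u\ge0$, Cauchy–Schwarz and Lemma 1(c):

$$\begin{aligned}\|\bar g\|^2=\langle g,\bar g\rangle&=\langle u,A\bar g-h(\bar g)\rangle+o(1)\\&\le\|u\|\,\big\|(s(\bar g)b-h(\bar g))_+\big\|+\epsilon\|\bar g\|+o(1)\\&\le\gamma\|u\|\|\bar g\|+\epsilon\|\bar g\|+o(1).\end{aligned}$$

Thus $\limsup\|u\|\le\epsilon/(1-\gamma)$.

The quantity $F=\min_{w\in B}|(b-Aw)_+|^2$ is at most $|u|^2$ and does not depend on $\epsilon$, so $\mathbb EF=o(n)$. By Lemma 3(a), there is a deterministic $\eta=\eta_n\to0$ for which $F\le\eta^2n$ is overwhelmingly likely.

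*An exact solution.* Suppose that $F\le\eta^2n$, but that $b-\delta\mathbf 1$ lies outside the closed convex set $AB-\mathbb R_+^P$. A separating hyperplane gives a unit vector $r\ge0$ with

$$r\cdot b-\eta\sqrt n\ \le\ \max_{w\in B}r\cdot Aw\ =\ \sqrt n\,|\Pi A^Tr|\ <\ r\cdot b-\delta|r|_1 .$$

So $r$ belongs to $T=\{r:|r|=1,\ |r|_1\le\eta\sqrt n/\delta\}$, and $|\Pi A^Tr|=O(\eta)$.

To exclude this, apply Lemma 3(b) to the columns $\zeta_j=\sqrt nA^j$. For $r\in T$, the variable $\zeta_j\cdot r$ is centred, has variance one and is $\prec1$. Hence $\mathbb E(\zeta_j\cdot r)_+=\frac12\mathbb E|\zeta_j\cdot r|\ge c$. The entries of $\xi$ are $\prec1$, and Hölder's inequality gives $\xi\cdot r\le|\xi|_4|r|_1^{1/2}$ on $T$. Therefore $\mathbb E\max_T\xi\cdot r=O(\sqrt{\eta n})=o(\sqrt n)$.

It is thus overwhelmingly likely that $|(A^Tr)_+|\ge n^{-1/2}|(A^Tr)_+|_1\ge c/4$ for all $r\in T$. Since $T=-T$, we may choose the sign of $r$ so that $e\cdot A^Tr\le0$. Then $\Pi A^Tr\ge A^Tr$ entrywise, so $|\Pi A^Tr|\ge c/4$. For large $n$ this is a contradiction. ∎

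**Proof of Theorem (i).** Let $v$ minimize $G$. By (7), the Proposition applies to $b=(\kappa+\delta)\mathbf 1+vy$ for small $\delta>0$, say with $e=\mathbf 1/\sqrt n$. Since $s(w)\le1$ on $B$, this solves (6) with $\theta=v$. The solution is nonzero because $b$ has a positive entry.

Suppose now that $|\mathbb Ef|/\mathrm{sd}(f)$ is bounded below. Changing the sign of $f$ if necessary, we have $m\ge0$. Also $\sqrt n/|m|=O(1)$, and $e=m/|m|$ has entries $O(n^{-1/2})$. Apply the Proposition with this $e$, and replace $w$ by $w^*=w-(v\sqrt n/|m|)e$. Then $-m\cdot w^*/\sqrt n=v$, so the threshold is zero. Moreover $s(w^*)\le1+o(1)$, and the entries of $A(w^*-w)$ are $\prec n^{-1/2}$. It is therefore overwhelmingly likely that (6) still holds.

A union bound over the $NQ=O(n^2)$ bits finishes the proof. ∎

### A.4 Above Capacity

**Proof of Theorem (ii).** Before conditioning on the signs, set aside $M$ patterns, where $M/n$ tends to a small positive constant. Let $A$, $y$ and $\alpha$ refer to the remaining patterns, with the constant so small that $\gamma^2=\alpha\Gamma(\kappa)$ still exceeds one.

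With $z=(w,t)$ and $b(z)$ as in case (II), the weak solutions of (6) form the closed cone $K=\{z:Aw\ge b(z)\}$. For each reserved pattern put $\zeta_k=y_k(-x_k,1)\in\mathbb R^{n+1}$. Storing that pattern requires $\zeta_k\cdot z\le0$. Define $\xi$ from these vectors as in Lemma 3(b). It is independent of $A$, its entries are $\prec1$, and $\mathbb E|\xi|^2=n+1$.

*The cone is narrow.* Take $(z,u)$ from case (II) with this $\xi$. By Lemmas 1(a) and 2, the vector $q=(b(z)-h(w))_+$ is stable. Lemma 1(c) and (7) give $\|q\|\ge\gamma\|w\|-o(1)$. On the other hand, (5) gives

$$\begin{aligned}\|q\|^2=\langle q,b(z)-h(w)\rangle&=\langle q,b(z)-Aw\rangle+\langle g(q),w\rangle+o(1)\\&\le\|q\|\,(\|u\|+\|w\|)+o(1).\end{aligned}$$

Consequently

$$(\gamma-1)\|w\|\le\|u\|+o(1). \tag{8}$$

Let $D$ be the maximum of $\xi\cdot z_0$ over $z_0\in K$ with $|z_0|\le1$. For a maximizer $z_0$ we have $J(z)\le J(Dz_0)\le\frac\epsilon2(|\xi|^2-D^2)$. Rearranging,

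$$|u|^2/\epsilon+D^2\le2\xi\cdot z-|z|^2\le2|\xi||w|+\xi_{n+1}^2 .$$

Take expectations and use (8):

$$\frac{\mathbb ED^2}{n}\le\frac{2\|u\|}{\gamma-1}-\frac{\|u\|^2}{\epsilon}+o(1)\le\frac{\epsilon}{(\gamma-1)^2}+o(1).$$

Since $D$ does not depend on $\epsilon$, we conclude that $\mathbb ED=o(\sqrt n)$.

*The reserved patterns exclude the whole cone.* Condition on $A$, and let $T$ be the set of unit vectors in $K$. If $T$ is empty we are done. For $z\in T$, the variable $X=t-x_k\cdot w$ satisfies $X\prec1$ and $\mathbb EX^2=1$. It is independent of $y_k$, so

$$\mathbb E(\zeta_k\cdot z)_+=\mathbb E(y_kX)_+\ge\min(\rho,1-\rho)\,\mathbb E|X|\ge c .$$

By Markov's inequality, $\mathbb E[D\mid A]\le c\sqrt M/4$ with probability tending to one. Lemma 3(b) then shows that, with probability tending to one, every $z\in T$ has $\zeta_k\cdot z>0$ for some $k$. Hence no nonzero choice of weights and threshold stores all the patterns. ∎
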